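# SLOW METROPOLIS CHAINS WITHOUT PHASE TRANSITION: GIBBS STATES AND TYPICAL BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The diffusion limit of Breyer and Roberts suggests that, for a homogeneous finite range Gibbs field with no phase transition, the random walk Metropolis algorithm on $n$ sites converges in about $n$ steps. We show that this is false for convergence in distribution, under all of their hypotheses and with the boundary condition drawn from the Gibbs distribution itself. On $\mathbb Z^d$, $d\ge4$, we construct a smooth Hamiltonian whose Gibbs distribution is unique, is 1-dependent and satisfies a Poincaré inequality. Yet the relaxation time on large cubes is at least $\frac12\exp(n^{1-3/d})$, for almost every boundary condition and every variance of the Gaussian proposal. For $d\ge3$ and any given $p$, a second example keeps even the stationary chain in one half of its state space for at least order $n^p$ steps on cubes, and order $\exp(n^{1-2/d})$ steps on cubes with a thin rim attached. We also show that the prediction is correct for spatial averages. Take any smooth, bounded, homogeneous finite range perturbation of a product of normal laws with only one translation invariant Gibbs distribution. With proposal variance $\ell^2/n$, averages of bounded local functions over a cube reach any fixed accuracy in $O(n)$ steps, for every boundary condition and every initial law whose density relative to the product is at most $e^{O(n)}$.

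*Mathematics Subject Classification.* Primary 60J22, Secondary 60K35, 82C20.

*Key words and phrases.* Markov chain Monte Carlo, Gibbs distributions, phase transition, metastability.

## 1. Introduction and discussion of results

A widely used principle holds that the cost of Markov chain Monte Carlo on a lattice is decided by the phase diagram. If there is only one Gibbs distribution, convergence should be fast. If there are several, the algorithm has to cross between them, and convergence should be slow.

Breyer and Roberts (2000) developed this principle for the Random Walk Metropolis algorithm, extending the work of Roberts *et al.* (1997) on product targets. They take a Gibbs distribution $\xi$ and draw a configuration $z$ from it. The target is the conditional law of $n$ sites given that the others agree with $z$. Under a mixing hypothesis, the stationary chain with proposal variance $\ell^2/n$, speeded up by a factor $n$, converges to an infinite dimensional Langevin diffusion. From this they infer that the convergence time is roughly linear in $n$ when there is no phase transition.

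The limit theorem has since been generalised (Yang *et al.*, 2020; Ning, 2022), and for product targets it has been extended to non-stationary starts (Jourdain *et al.*, 2015). There are also spectral gap bounds of order $1/n$ (Andrieu *et al.*, 2024; Andrieu and Power, 2026). These bounds assume an isoperimetric or Poincaré inequality for the $n$-dimensional target, uniformly in $n$, so they do not say what follows from the absence of phase transition. That is the question of this paper.

The answer has two parts. For a broad class of smooth Hamiltonians, uniqueness of the Gibbs distribution does give convergence of spatial averages in $O(n)$ steps, with no mixing hypothesis. But it gives no polynomial bound for convergence in distribution. This is so even if sites at distance two are independent, and even if the boundary condition has no effect at all beyond distance two.

Some background from finite spin systems explains what is new in the second part. For single site dynamics, a spectral gap which is uniform over boundary conditions is equivalent to strong spatial mixing (see Martinelli, 1999). In the plane, exponential weak mixing implies strong mixing on squares (Martinelli *et al.*, 1994). In higher dimensions a specially chosen boundary condition can order the layer next to it, although the Gibbs distribution is unique. This happens in the Czech models of Shlosman (1986); Yin and Khemani (2026) give a recent discussion. Slow mixing can also come from the topology of a torus, as in lattice gauge theory (Stahl *et al.*, 2026).

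The setting of Breyer and Roberts appears to exclude both effects. There is no torus, and the boundary condition is typical, so that the target averaged over $z$ is a marginal of $\xi$. We know of no earlier example with a unique Gibbs distribution and superpolynomial relaxation on cubes for almost every boundary condition.

In our construction, each layer of the lattice carries independent random signs, and the layer below stores noisy parity checks of them. When both layers are free, the checks integrate out. When the lower layer belongs to the boundary condition, the signs have a posterior distribution, which is a low temperature disordered spin system on the line of Nishimori (1981). That conditioning can create order in a short range state is known in quantum information (Raussendorf *et al.*, 2005).

Order alone is not enough for our purpose, because the frozen signs around a face of the cube select one ordered state. We therefore use four-spin checks. For these, the barrier to removing a wrong domain grows with its size, an effect studied heuristically and numerically by Shore *et al.* (1992) and Lipowski *et al.* (2000). We prove that it survives both the thermal noise and the disorder. Our second example uses rare isolated regions, as in dilute ferromagnets (Cesi *et al.*, 1997).

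## 2. Overview of results

Let $\gamma$ be the standard normal law, and let $\oplus_k$ denote the shift by $k\in\mathbb Z^d$. We consider Hamiltonians

$$H(x)=\sum_{k\in\mathbb Z^d}\Big(\tfrac12x_k^2+U_k(x)\Big),\qquad U_k=U\circ\oplus_k,$$

with $U$ smooth, bounded and of finite range. For a finite set $W$ of $n$ sites and a configuration $z$, the target is

$$\pi(dx)=\pi_W(z,dx)\propto\exp\Big(-\sum_k U_k(x_W,z_{W^c})\Big)\,\gamma^W(dx_W).\tag{1}$$

The sum contains every term that involves a site of $W$. A Gibbs distribution is a law on $\mathbb R^{\mathbb Z^d}$ with these conditional distributions. We write $\Lambda_L=\{-L,\dots,L\}^d$, and measure lattice distances in the supremum norm.

The algorithm $(X_t)$ proposes $X_t+\sigma Z$, with $Z$ standard normal in $\mathbb R^W$, and accepts with the Metropolis probability. Its kernel is $P$, and its Dirichlet form is $\mathcal E(g)=\langle g,(I-P)g\rangle_\pi$. Its spectral gap is $\mathrm{Gap}_\sigma=\inf_g\mathcal E(g)/\mathrm{Var}_\pi(g)$, and the relaxation time is the reciprocal of the gap.

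We measure slowness by the *escape rate*

$$\mathrm{esc}_\sigma(\Omega)=\mathbb P(X_1\notin\Omega\mid X_0\in\Omega),\qquad X_0\sim\pi .$$

Suppose that $\pi(\Omega)\le\frac12$. Taking $g=1_\Omega$, and using a union bound over time, we get

$$\mathrm{Gap}_\sigma\le2\,\mathrm{esc}_\sigma(\Omega),\qquad\|\pi(\cdot\mid\Omega)P^t-\pi\|_{TV}\ge\tfrac12-t\,\mathrm{esc}_\sigma(\Omega).\tag{2}$$

Likewise, the stationary autocorrelation of $1_\Omega$ at lag $t$ is at least $1-2t\,\mathrm{esc}_\sigma(\Omega)$.

In Section 3 we give two examples. Each has a unique Gibbs distribution $\xi$, and each satisfies Hypotheses (H1)–(H6) of Breyer and Roberts. Moreover $\xi$ satisfies a Poincaré inequality, so the Dirichlet form of the limiting diffusion has a spectral gap.

Our main result is Theorem 11. For $d\ge4$ and suitable parameters, the first example satisfies

$$\sup_{\sigma>0}\mathrm{Gap}_\sigma\le2\exp(-n^{1-3/d})\quad\text{on }\Lambda_L,$$

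for $\xi$-almost every $z$ and all large $L$. Thus no tuning of the proposal gives a polynomial relaxation time. For comparison, single site dynamics for a finite spin system with bounded finite range interactions never has relaxation time above $\exp(Cn^{1-1/d})$, even at phase coexistence (Martinelli, 1999).

The spectral gap concerns the worst start. Theorem 12 treats the stationary chain, for $d\ge3$, using the second example. It gives events of probability close to $\frac12$ whose escape rate is at most $n^{-p}$ on cubes, where the parameters depend on $p$. If a thin rim is attached to the cube, which (H2) permits, the rate is at most $\exp(-n^{1-2/d})$. The target is then multimodal in the way usually attributed to a phase transition.

The positive result is Theorem 5. Let $\sigma^2=\ell^2/n$, and start from a density at most $e^{Kn}$ relative to $\gamma^{\Lambda_L}$. Whether or not there is a phase transition, $O(n)$ steps bring the $\chi^2$ divergence from $\pi$ below $e^{\epsilon n}$. If there is only one translation invariant Gibbs distribution, this is enough to make spatial averages accurate. Critical models with this uniqueness property are included.

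## 3. Hypotheses and Gibbs distributions

The following assumption is in force throughout.

**Hypothesis (A):** The function $U$ depends on finitely many coordinates and is $C^3$. It is bounded, together with its derivatives of order at most three.

The letter $C$ denotes constants which may depend on $U$ and $d$, but not on $W$, $z$ or $\sigma$. By (A), changing $j$ coordinates changes $d\pi/d\gamma^W$ by a factor at most $e^{Cj}$. Hence the marginal $\pi^V$ of $\pi$ on any $V\subset W$ satisfies

$$e^{-C|V|}\le d\pi^V/d\gamma^V\le e^{C|V|}.\tag{3}$$

Also, the Hessian of the logarithm of the Lebesgue density of $\pi$ has norm at most a constant $M$.

We write $\mathrm{Ent}_\pi(g^2)=\pi\big(g^2\log(g^2/\pi(g^2))\big)$. For a local function $f$ we put $\bar f(x)=|\Lambda_L|^{-1}\sum_{k\in\Lambda_L}f(\oplus_kx)$, where $x$ is extended by $z$.

**Standard Facts:**

(i) *(Gross, 1975; Holley and Stroock, 1987.) If a law has density between $e^{-a}$ and $e^a$ relative to $\gamma^m$, then $\mathrm{Var}(g)\le e^{2a}\,\mathbb E|\nabla g|^2$ and $\mathrm{Ent}(g^2)\le2e^{2a}\,\mathbb E|\nabla g|^2$. Both inequalities pass to products of such laws, with the same constants.*

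(ii) *(Efron and Stein, 1981.) If $g$ is a square integrable function of independent variables $\omega_1,\dots,\omega_m$, then $\mathrm{Var}(g)\le\sum_k\mathbb E\,\mathrm{Var}(g\mid\omega_j,\ j\ne k)$.*

(iii) *(Georgii, 1988, Theorems 15.30 and 16.14.) For bounded measurable local $f$ and $W=\Lambda_L$, the quantity $n^{-1}\log\pi(e^{un\bar f})$ converges as $L\to\infty$, uniformly in $z$. If $\xi$ is the only translation invariant Gibbs distribution, the limit is differentiable at $u=0$, with derivative $\xi(f)$.*

We now construct the examples. Put $D=d-1$, and let $q\in\{1,2\}$ with $D\ge q+1$. Let $\mathcal I$ be the family of $q$-element subsets of $\{1,\dots,D\}$. A *cell* is a set $c=(y,I)=y+\{0,1\}^I\subset\mathbb Z^D$ with $I\in\mathcal I$, and $y$ is its *base point*. Two cells are *adjacent* if their base points are at distance at most 1. Each cell is adjacent to $\Delta=3^D|\mathcal I|$ cells, itself included, and each point lies in at most $\Delta$ cells.

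There are two parameters, $0<\lambda\le\kappa<\frac17$. Set

$$\theta=\frac{1-\lambda}{1+\lambda},\qquad\delta=\lambda^{\Delta+1},\qquad\mu(0)=\kappa,\quad\mu(\pm1)=\frac{1-\kappa}2 .$$

We read several symbols from one real number $x$. Let $s(x)$ be its sign. Divide each half line into intervals indexed by $b\in\{-1,0,1\}^{\mathcal I}$, of $\gamma$-mass $\frac12\prod_I\mu(b^I)$. Let $b(x)$ be the index of the interval containing $x$, and let $v(x)$ be the fraction of its mass lying to the left of $x$. Under $\gamma$, the variables $s$, $v$ and $b^I$, $I\in\mathcal I$, are independent and determine $x$, and $v$ is uniform.

Choose a smooth $\rho_0:(0,1)\to[0,1]$ with compact support, equal to 1 on an interval of length $1-\delta$. Define the *amplitude* $\rho(x)=\rho_0(v(x))$. Then $\rho s$ and $\rho b^I$ are smooth functions on $\mathbb R$ with compact support.

Write sites as $(y,w)\in\mathbb Z^D\times\mathbb Z$. The *check* of the cell $c=(y,I)$ in layer $w$ is

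$$\chi_{c,w}(x)=(\rho b^I)(x_{(y,w-1)})\prod_{y'\in c}(\rho s)(x_{(y',w)}).$$

We call $(y,w-1)$ its *anchor*. Finally, let

$$U_k=-\sum_{\chi\text{ anchored at }k}\log(1+\theta\chi).$$

This satisfies (A), and $U_k$ involves only sites of $k+\{0,1\}^d$.

**Example 1.** Take $q=2$ and $d\ge4$. The cells are unit squares.

**Example 2.** Take $q=1$ and $d\ge3$. The cells are edges.

**Proposition 1.** *In both examples there is a translation invariant law $\xi$ with the following properties.*

(a) *For every finite $W$ and every $z$, the laws $\pi_W(z,\cdot)$ and $\xi$ agree on the sites at distance at least 3 from $W^c$. In particular, $\xi$ is the only Gibbs distribution.*

(b) *Under $\xi$, sets of sites at distance at least 2 are independent.*

(c) *$\mathrm{Var}_\xi(f)\le C\int|\nabla f|^2d\xi$ for every bounded smooth local $f$.*

*Proof.* The symbol $b^I_k$ appears in exactly one check. Since $\mu$ has mean zero, the sum of $\mu(b_k^I)(1+\theta\chi)$ over this symbol is 1, whatever the other variables may be. So under $\pi_W$, given all the pairs $(s_k,v_k)$, the symbols $b^I_k$ with $k\in W$ are independent, with probabilities $\mu(b^I_k)(1+\theta\chi)$. The pairs themselves have density proportional to

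$$\prod_{\chi\text{ anchored outside }W,\ \chi\text{ meets }W}(1+\theta\chi)\tag{4}$$

relative to their product law.

Define $\xi$ by taking the pairs $(s_k,v_k)$, $k\in\mathbb Z^d$, from the product law, and drawing the $b^I_k$ by the same conditional rule. The product (4) involves only sites within distance 1 of $W^c$, which gives the agreement in (a). It follows that $\pi_W(z,f)=\xi(f)$ for bounded local $f$ and large $W$. Hence every Gibbs distribution equals $\xi$, and consistency of the kernels (1) shows that $\xi$ is Gibbs.

We may realise $x_k$ as a function of independent variables $\omega_j$, $j\in k+\{0,1\}^d$. Here $\omega_j$ consists of $s_j$, $v_j$ and an auxiliary uniform variable used to draw $b_j$. This proves (b).

The variable $\omega_k$ affects only the coordinates in $V_k=k-\{0,1\}^d$. By Standard Fact (ii),

$$\mathrm{Var}_\xi(f)\le\sum_k\mathbb E\,\mathrm{Var}(f\mid x_{V_k^c}).$$

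By (3) and Standard Fact (i), the $k$-th term is at most $C\sum_{j\in V_k}\int|D_{x_j}f|^2d\xi$. Summing over $k$ gives (c). □

Hypotheses (H1), (H3), (H4) and (H5) of Breyer and Roberts follow from (A), (3) and part (a). Their mixing coefficients vanish at large distances by (b), so (H6) holds. Hypothesis (H2) concerns only the volumes. It holds for any sequence which passes from each $\Lambda_L$ to $\Lambda_{L+1}$ by adding one site at a time.

## 4. Random Walk Metropolis algorithm

The algorithm moves every coordinate at once, so it might jump over a bottleneck which stops single site dynamics. The next lemma limits this, for all step sizes together.

Let $\Omega$ be a nonempty event determined by the signs of the coordinates in $V\subset W$. Its *exit set* $\Omega^e$ consists of those points of $\Omega$ which can be moved out of $\Omega$ by reversing one sign.

**Lemma 2.** *Under (A) there are $C,c_1>0$ such that, for all $W$, $z$, $\sigma$ and all such $\Omega$,*

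$$\mathrm{esc}_\sigma(\Omega)\le2^{|V|/4}\,\frac{\pi(\Omega^e)}{\pi(\Omega)}+Ce^{C|V|-c_1n}.$$

*Proof.* Let $X\sim\pi$ and $Y=X+\sigma Z$. For $J\subset V$, let $X^J$ be $X$ with the coordinates in $J$ negated.

Suppose that $X\in\Omega$ and $Y\notin\Omega$. Reverse the differing signs in $V$ one at a time, and stop just before leaving $\Omega$. This gives a set $J$, possibly empty, such that $X^J\in\Omega^e$ and $X_kY_k<0$ for all $k\in J$. With $\Phi$ the normal distribution function, the probability of this for a given $J$ is

$$\mathbb E\Big[1_{\Omega^e}(X^J)\prod_{k\in J}\Phi(-|X_k|/\sigma)\Big]\le e^{C|J|}\,\mathbb E\Big[1_{\Omega^e}(X)\prod_{k\in J}\Phi(-|X_k|/\sigma)\Big]\le(C_1\sigma)^{|J|}\pi(\Omega^e).$$

The last step holds because $|X_k|$ has a bounded density given its sign and all the other coordinates. Summing over $J$ gives $(1+C_1\sigma)^{|V|}\pi(\Omega^e)$. This proves the lemma for $\sigma\le\sigma_0=(2^{1/4}-1)/C_1$.

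Now let $\sigma>\sigma_0$, and let $\varphi_\sigma$ be the density of $\sigma Z$. By symmetry, the overall acceptance rate satisfies

$$\iint\big(\pi(x)\wedge\pi(y)\big)\varphi_\sigma(y-x)\,dx\,dy\le2\,\mathbb P(|Y|<|X|)=2\,\mathbb P\big(2X\cdot Z<-\sigma|Z|^2\big).$$

By (3), $\mathbb P(|X|^2>C_2n)\le e^{-n}$ for a suitable $C_2$. Also $\mathbb P(|Z|^2<n/2)\le e^{-n/16}$. Given $X$ with $|X|^2\le C_2n$, the event $X\cdot Z<-\sigma_0n/4$ has probability at most $\exp(-\sigma_0^2n/(32C_2))$. So the acceptance rate is at most $6e^{-c_1n}$. It remains to divide by $\pi(\Omega)$, which is at least $e^{-C|V|}$ by (3). □

## 5. Linear time for spatial averages

We show that every set of exponentially small probability is left at a constant rate. The first step is a logarithmic Sobolev inequality with a small defect, valid with or without phase transition.

**Lemma 3.** *Under (A), for each $\epsilon>0$ there is $C_\epsilon$ such that, for all $W$, $z$ and bounded Lipschitz $g$,*

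$$\mathrm{Ent}_\pi(g^2)\le\epsilon n\,\pi(g^2)+C_\epsilon\int|\nabla g|^2d\pi .$$

*Proof.* We may assume that $\zeta=g^2\pi$ is a probability. The left side is then the relative entropy $\mathrm{KL}(\zeta|\pi)$, which is finite.

Let $R_0\ge1$ bound the diameter of the set of sites involved in $U$, and let $R>R_0$. Take $a$ uniform on $\{1,\dots,R\}^d$. Let $G$ be the set of $k\in W$ such that $k_i-a_i\in\{1,\dots,R_0\}$ modulo $R$ for some $i$. Each site lies in $G$ with probability at most $\beta=dR_0/R$.

Given $x_G$, the law $\pi$ is a product over blocks of at most $R^d$ sites. The chain rule for entropy, (3) and Standard Fact (i) give

$$\mathrm{KL}(\zeta|\pi)\le\mathrm{KL}(\zeta^G|\pi^G)+C_R\int|\nabla g|^2d\pi\le\mathrm{KL}(\zeta^G|\gamma^G)+C|G|+C_R\int|\nabla g|^2d\pi .$$

Order the sites. Let $h_k$ be the $\zeta$-mean relative entropy, with respect to $\gamma$, of the conditional law of $x_k$ given all earlier coordinates. The chain rule and convexity give

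$$\mathrm{KL}(\zeta^G|\gamma^G)\le\sum_{k\in G}h_k,\qquad\sum_{k\in W}h_k=\mathrm{KL}(\zeta|\gamma^W)\le\mathrm{KL}(\zeta|\pi)+Cn.$$

Averaging over $a$, we obtain

$$(1-\beta)\,\mathrm{KL}(\zeta|\pi)\le2C\beta n+C_R\int|\nabla g|^2d\pi .$$

Now take $R$ large. □

We transfer this to the algorithm by the close coupling argument used by Andrieu *et al.* (2024).

**Lemma 4.** *Assume (A), and let $\sigma^2=\ell^2/n$. For each $\epsilon>0$ there is $c_2>0$ such that, for all large $n$ and all $z$, every set $S$ with $0<\pi(S)\le e^{-\epsilon n}$ has $\mathrm{esc}_\sigma(S)\ge c_2$.*

*Proof.* A proposal from $x$ with $Z\cdot\nabla\log\pi(x)\ge0$ is accepted with probability at least $e^{-M\sigma^2|Z|^2/2}$. By symmetry and Jensen's inequality, the acceptance probability from any point is therefore at least $a=\frac12e^{-M\ell^2/2}$.

Let $|x-y|\le h=a\sigma$. The proposal laws at $x$ and $y$ differ by at most $a/2$ in total variation. If, say, $\pi(x)\ge\pi(y)$, then any given proposal is at least as likely to be accepted from $y$ as from $x$. So $P(x,\cdot)$ and $P(y,\cdot)$ have common mass at least $a/2$.

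It follows that the sets

$$S_1=\{x\in S:P(x,S^c)<a/4\},\qquad S_2=\{y\notin S:P(y,S)<a/4\}$$

are at distance at least $h$. Let $S_3$ be the complement of their union. By reversibility,

$$\pi(S)\,\mathrm{esc}_\sigma(S)\ge\tfrac a8\,\pi(S_3).$$

We may thus assume that $\pi(S_3)\le\pi(S)/2$.

Put $g=(1-\mathrm{dist}(\cdot,S_1)/h)_+$. Then $\pi(g^2)\ge\pi(S)/2$ and $\pi(g>0)\le2\pi(S)$, while $\int|\nabla g|^2d\pi\le h^{-2}\pi(S_3)$. Jensen's inequality gives $\mathrm{Ent}_\pi(g^2)\ge(\epsilon n-\log2)\pi(g^2)$. By Lemma 3 with $\epsilon/2$,

$$\Big(\frac{\epsilon n}2-\log2\Big)\frac{\pi(S)}2\le\frac{C_{\epsilon/2}\,n}{a^2\ell^2}\,\pi(S_3).$$

So $\pi(S_3)/\pi(S)$ is bounded below for large $n$. □

**Theorem 5.** *Assume (A), and fix $\ell,K,\epsilon>0$. Run the algorithm on $\Lambda_L$ with $\sigma^2=\ell^2/n$, with any boundary condition, and from any initial law with density at most $e^{Kn}$ relative to $\gamma^{\Lambda_L}$.*

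(a) *There are $T$ and $L_0$ such that, for $L\ge L_0$ and $t\ge Tn$, the density $\psi_t$ of $X_t$ relative to $\pi$ satisfies $\pi(\psi_t^2)\le e^{\epsilon n}$.*

(b) *Suppose that $\xi$ is the only translation invariant Gibbs distribution, and let $f$ be bounded, measurable and local. There are $T$, $L_0$ and $c_3>0$ such that, for $L\ge L_0$ and $t\ge Tn$,*

$$\mathbb P\big(|\bar f(X_t)-\xi(f)|>\epsilon\big)\le e^{-c_3n}.$$

*The constants do not depend on the boundary condition or the initial law.*

*Proof.* We use the spectral profile method (Goel *et al.*, 2006). Norms are in $L^2(\pi)$. Let $g\ge0$ satisfy $\pi(g>0)\le e^{-\epsilon n}$. Apply Lemma 4 to the level sets of $g^2$, integrate over the level, and use the Cauchy–Schwarz inequality. This gives

$$c_2\|g\|^2\le\tfrac12\iint|g(x)^2-g(y)^2|\,\pi(dx)P(x,dy)\le\sqrt{2\mathcal E(g)}\,\|g\|.$$

Suppose that $\|\psi_t\|^2\ge4e^{\epsilon n}$, and take $g=(\psi_t-e^{\epsilon n})_+$. Markov's inequality gives the required bound on $\pi(g>0)$. Moreover $\|g\|^2\ge\|\psi_t\|^2-2e^{\epsilon n}\ge\frac12\|\psi_t\|^2$. Hence

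$$\mathcal E(\psi_t)\ge\mathcal E(g)\ge\tfrac14c_2^2\|\psi_t\|^2.$$

The operator $P$ is positive semidefinite, since the kernels $\pi(x)\wedge\pi(y)$ and $\varphi_\sigma(y-x)$ both are (Baxendale, 2005). Therefore

$$\|\psi_{t+1}\|^2\le\langle\psi_t,P\psi_t\rangle\le(1-c_2^2/4)\|\psi_t\|^2 .$$

By (3), $\|\psi_0\|^2\le e^{(K+C)n}$. So $\|\psi_t\|^2$ falls below $4e^{\epsilon n}$ in $O(n)$ steps, and it never increases. Since $\epsilon$ is arbitrary, (a) follows.

For (b), Standard Fact (iii) and the exponential Markov inequality give $\pi(|\bar f-\xi(f)|>\epsilon)\le e^{-4c_3n}$ for some $c_3>0$, all $z$ and all large $L$. Apply (a) with $2c_3$ in place of $\epsilon$, and use the Cauchy–Schwarz inequality. □

## 6. Identifying the barriers

We return to the examples. This section is purely geometric.

For finite $A\subset\mathbb Z^D$, let $\partial A$ be the set of cells containing an odd number of points of $A$. Then $\partial(A\triangle B)=\partial A\triangle\partial B$. Components of a set of cells are taken with respect to adjacency. We put $F=\{-L,\dots,L\}^D$.

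**Lemma 6.** *If $A\subset F$ and $\Gamma$ is a union of components of $\partial A$, then $\Gamma=\partial B$ for a unique $B\subset F$.*

*Proof.* Identify a finite set with the sum of its monomials in $\mathbb F_2[t_1^{\pm1},\dots,t_D^{\pm1}]$. In this unique factorisation domain, the elements $a_i=1+t_i^{-1}$ are non-associate primes. Put $a_I=\prod_{i\in I}a_i$, and let $\Gamma_I$ be the set of base points of the cells of type $I$ in $\Gamma$. With this notation, $(\partial A)_I=a_IA$.

When $\Gamma=\partial A$, we therefore have

$$a_i\,\Gamma_{J\setminus i}=a_j\,\Gamma_{J\setminus j},\qquad|J|=q+1,\quad i,j\in J.\tag{5}$$

Each coefficient of (5) is a relation among four mutually adjacent cells. Hence (5) also holds for any union of components of $\partial A$.

Given $I$ and $i\in I$, choose $j\notin I$ and take $J=I\cup\{j\}$. Then (5) shows that $a_i$ divides $\Gamma_I$. So $\Gamma_I=a_IB_I$ for a unique $B_I$. By (5) again, $B_I=B_{I'}$ whenever $I$ and $I'$ differ by exchanging one element. Thus all the $B_I$ equal one finite set $B$, and $\Gamma=\partial B$.

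Finally, take any $i$ and any $I\ni i$. If $B$ had a point with $i$-th coordinate above $L$, comparing highest powers of $t_i$ would give a cell of $\Gamma$ based at some $y$ with $y_i>L$. If $B$ had a point with $i$-th coordinate below $-L$, comparing lowest powers would give one with $y_i<-L-1$. Neither cell meets $F$, whereas every cell of $\partial A$ does. So $B\subset F$. □

For a cube $Q\subset\mathbb Z^D$ of side $r$, we write

$$N=|\partial Q|=2^q|\mathcal I|\,r^{D-q}.$$

In Example 1 with $D=3$, the set $\partial Q$ runs along the twelve edges of $Q$. The next lemma says that removing a small part of it creates at least twice as many odd cells elsewhere.

**Lemma 7.** *Let $q=2$ and $D\ge3$. There is $\alpha=\alpha(D)\in(0,\frac12)$ such that, for every cube $Q$ and every $\Gamma=\partial B$ with $B$ finite,*

$$|\Gamma\cap\partial Q|\le\alpha N\quad\Longrightarrow\quad|\Gamma\cap\partial Q|\le\tfrac13|\Gamma| .$$

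*Proof.* We may assume that $|\Gamma|<3\alpha N$, since otherwise the conclusion is immediate.

Let $E_i$ be the set of $y$ such that exactly one of $y$ and $y+e_i$ lies in $B$. The section of $E_i$ by a hyperplane $\{y_i=a\}$ is a finite subset of a copy of $\mathbb Z^{D-1}$. Its boundary edges $\{y,y+e_j\}$ correspond exactly to the cells $(y,\{i,j\})\in\Gamma$ with $y_i=a$.

By the inequality of Loomis and Whitney (1949), a finite subset of $\mathbb Z^{D-1}$ with $m$ boundary edges has at most $m^{(D-1)/(D-2)}$ points. Summing over $a$, we get

$$|E_i|\le|\Gamma|^{(D-1)/(D-2)}\le\epsilon r|\Gamma|,\qquad\epsilon=(12\alpha|\mathcal I|)^{1/(D-2)}.\tag{6}$$

A *slice* is a two-dimensional lattice plane, parallel to two axes $i$ and $j$, which meets $Q$. Each slice contains four cells of $\partial Q$, one at each corner of its section of $Q$. These account for all of $\partial Q$, and distinct slices have no cell in common. Call a slice *cut* if, in each of its two directions, it contains a line which meets $Q$ and misses $B$.

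In a cut slice, two such lines divide the section of $B$ into four parts. No cell meets two parts, and each part meets at most one corner cell. A nonempty finite planar set has at least four odd cells, found at the ends of its top and bottom rows. So at most a quarter of the cells of $\Gamma$ in a cut slice belong to $\partial Q$.

A slice which is not cut has $r$ parallel lines that all meet $B$. It therefore contributes at least $2r$ to $|E_i|+|E_j|$. By (6), there are at most $\epsilon|\mathcal I||\Gamma|$ such slices in total. Hence

$$|\Gamma\cap\partial Q|\le\big(\tfrac14+4\epsilon|\mathcal I|\big)|\Gamma|,$$

and it suffices to choose $\alpha$ so small that $48\epsilon|\mathcal I|\le1$. □

In Example 2, the set $\partial Q$ has two edges on each of the $N/2$ axis-parallel lines which meet $Q$.

**Lemma 8.** *Let $q=1$ and $D\ge2$. Suppose that $\Gamma=\partial B$ with $B$ finite, and that $N/4\le|\Gamma\cap\partial Q|\le3N/4$. Then at least $N/(8D)$ of the lines meeting $Q$ contain an edge of $\Gamma\setminus\partial Q$.*

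*Proof.* Let $\beta$ be the fraction of these lines which contain such an edge. On every other line, $B$ is either empty or equal to the section of $Q$.

Let $m=|B\cap Q|/|Q|$. Replacing $B$ by $B\triangle Q$ preserves both $\beta$ and the hypothesis, so we may assume that $m\le\frac12$. Standard Fact (ii), for the uniform law on $Q$, gives $m(1-m)\le D\beta/4$. Thus $m\le D\beta/2$.

The fraction of lines on which $B$ equals the section of $Q$ is at most $m$. Therefore

$$\tfrac14\le|\Gamma\cap\partial Q|/N\le\beta+m\le D\beta.$$

There are $N/2$ lines in all, and the result follows. □

## 7. The boundary layer

We now fix the parameters. Let $\eta=\alpha/18$ in Example 1, and $\eta=1/(45D^2)$ in Example 2. Choose $\kappa$, depending only on $d$, and then any $\lambda\le\kappa$, so that

$$2^{\Delta+1}(7\kappa)^{\eta/\Delta}\le\tfrac14,\qquad2^{\Delta+4}\lambda^{\eta/2}\le\tfrac12 .\tag{7}$$

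The volume $W$ will be either $\Lambda_L$ or the *cube with a rim*,

$$\Lambda^*_L=\Lambda_L\cup\{(y,-L-1):y\text{ is the base point of a cell of }\partial F\}.$$

Since $\Lambda_L\subset\Lambda^*_L\subset\Lambda_{L+1}$, both kinds of volume occur in a single sequence satisfying (H2).

We identify $F$ with the face $F\times\{-L\}$, and write $\chi_c=\chi_{c,-L}$. Every factor in (4) has a frozen anchor, so it involves the free variables of only one layer. The pairs $(s,v)$ on $F$ therefore have marginal density proportional to

$$\prod_c(1+\theta\chi_c),\tag{8}$$

where $c$ runs over the cells which meet $F$ and are anchored outside $W$.

Let $A(x)$ be the set of points of $F$ at which $x$ and $z$ have different signs, and let $\nu$ be its law under $\pi$. We identify a family of subsets of $F$ with the event that $A(x)$ belongs to it.

We use two terms for cells.

- A cell is *mute* if its anchor lies in $W$, or if its symbol $b^I$ is zero in $z$. It then contributes nothing to (8).
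- A cell is *sound* if $\chi_c(z)=1$.

Suppose that $c$ is sound and anchored outside $W$, and that $x$ has amplitude 1 on $c\cap F$. Then the factor of $c$ in (8) is $1-\theta$ if $c\in\partial A(x)$, and $1+\theta$ otherwise.

Let $Q\subset F$ be a cube. A finite set of cells $\Gamma$ is *attached* to $Q$ if each of its components meets $\partial Q$. Its *size* is $\|\Gamma\|=|\Gamma|+N$. There are at most $2^{\Delta j}$ attached sets of size $j$. Indeed, $\Gamma$ is revealed by examining the cells of $\partial Q$ and then the neighbours of each cell found, which takes at most $\Delta j$ binary answers.

An attached set is *spoilt* if $\Gamma\setminus\partial Q$ contains more than $\eta\|\Gamma\|$ unsound cells.

**Lemma 9.** *Let $z\sim\xi$ and $j_0\ge1$. The probability that some set attached to $Q$, of size at least $j_0$, is spoilt is at most $2^{-j_0}$. Moreover, the symbols of all cells of $\partial Q$ vanish with probability $\kappa^N$, independently of which attached sets are spoilt.*

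*Proof.* A cell is unsound only if its symbol is zero, or one of at most five amplitudes differs from 1, or $\chi_c(z)=-1$. This has probability at most $\kappa+5\delta+(1-\theta)/2\le7\kappa$.

Pairwise non-adjacent cells are disjoint and have distinct anchors, so for them these events are independent. Any $m$ cells include at least $m/\Delta$ which are pairwise non-adjacent. Sum over $\Gamma$ and over its possible sets of unsound cells. By (7), the probability in question is at most

$$\sum_{j\ge j_0}2^{\Delta j}\,2^j\,(7\kappa)^{\eta j/\Delta}\le\sum_{j\ge j_0}4^{-j}\le2^{-j_0}.$$

Given all the pairs $(s,v)$, the symbols are independent, and each vanishes with probability $\kappa$. Being spoilt does not involve the symbols of $\partial Q$. This proves the second assertion. □

The next lemma is a Peierls estimate. It compares two families of configurations, so it remains useful when both are very improbable.

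**Lemma 10.** *Suppose that no set attached to $Q$ is spoilt. Let $\mathcal M$ be a set of mute cells which contains all cells anchored in $W$. Let $\mathcal A$ and $\mathcal A'$ be families of subsets of $F$. Suppose that for each $A\in\mathcal A$ there is $B\subset F$ such that $A\triangle B\in\mathcal A'$, the set $\Gamma=\partial B$ is attached to $Q$, $\Gamma\setminus\partial Q\subset\partial A$, and*

$$|\Gamma\setminus(\partial Q\cup\mathcal M)|-|(\Gamma\cap\partial Q)\setminus\mathcal M|\ge3\eta\|\Gamma\|.\tag{9}$$

*Then $\nu(\mathcal A)\le\lambda^{\eta N/2}\,\nu(\mathcal A')$.*

*Proof.* Every factor in (8) lies between $1-\theta$ and $1+\theta$, and the ratio of these numbers is $\lambda$. Condition on all signs in $F$ and on the variables $v$ at all points of $F$ but one. The remaining amplitude then differs from 1 with probability at most $\delta\lambda^{-\Delta}\le\frac12$. Thus, given $A(x)=A$, the amplitudes at all points of $F$ lying in cells of $\Gamma$ equal 1 with probability at least $16^{-|\Gamma|}$.

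On this event, reverse the signs on $B$ and keep the variables $v$ fixed. Only the factors of $\Gamma\setminus\mathcal M$ change. Let $g$ be the number of sound cells in $\Gamma\setminus(\partial Q\cup\mathcal M)$. These cells lie in $\partial A$, so their factors are multiplied by $1/\lambda$. Each other factor of $\Gamma\setminus\mathcal M$ is multiplied by at least $\lambda$.

Since $\Gamma$ is not spoilt, $g\ge|\Gamma\setminus(\partial Q\cup\mathcal M)|-\eta\|\Gamma\|$. By (9), $2g-|\Gamma\setminus\mathcal M|\ge\eta\|\Gamma\|$. Hence

$$\nu(A)\le16^{|\Gamma|}\,\lambda^{\eta\|\Gamma\|}\,\nu(A\triangle B).$$

The set $\Gamma$ determines $B$, so for fixed $\Gamma$ the map $A\mapsto A\triangle B$ is injective. Summing over $\Gamma$ and using (7),

$$\nu(\mathcal A)\le\sum_{j\ge N}\big(2^{\Delta+4}\lambda^\eta\big)^j\,\nu(\mathcal A')\le\lambda^{\eta N/2}\,\nu(\mathcal A').\qquad\square$$

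## 8. Slow convergence

Both theorems below use events $\Omega$ which depend only on $\partial A(x)\cap\partial Q$. Such an event is determined by at most $4N$ signs, and $N=o(n)$. By (7), $2\lambda^{\eta/2}\le\lambda^{\eta/4}\le e^{-2}$. So Lemma 2 shows that, for large $L$,

$$\pi(\Omega^e)\le3\lambda^{\eta N/2}\pi(\Omega)\quad\Longrightarrow\quad\sup_{\sigma>0}\mathrm{esc}_\sigma(\Omega)\le4\lambda^{\eta N/4}\le e^{-N}.\tag{10}$$

**Theorem 11.** *Let $d\ge4$, and take Example 1 with parameters satisfying (7). Its Gibbs distribution $\xi$ is unique and has the properties in Proposition 1. For $\xi$-almost every $z$ and all large $L$, the target $\pi=\pi_{\Lambda_L}(z,\cdot)$ has an event $\Omega$ with $0<\pi(\Omega)\le\frac12$ and*

$$\sup_{\sigma>0}\mathrm{esc}_\sigma(\Omega)\le\exp(-n^{1-3/d}).$$

*Consequently $\mathrm{Gap}_\sigma\le2\exp(-n^{1-3/d})$ for every $\sigma$. The chain started from $\pi(\cdot\mid\Omega)$ stays at total variation distance at least $\frac14$ from $\pi$ for $\frac14\exp(n^{1-3/d})$ steps.*

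*Proof.* Take $Q=F$, so that $N=4|\mathcal I|\,n^{1-3/d}$. Every attached set has size at least $N$. By Lemma 9 and the Borel–Cantelli lemma, almost surely no attached set is spoilt once $L$ is large.

For $A_0\in\{\emptyset,F\}$, put

$$\Omega(A_0)=\{A\subset F:\ |\partial(A\triangle A_0)\cap\partial F|\le\alpha N\}.$$

Both families are nonempty, and they are disjoint because $\alpha<\frac12$. Choose $A_0$ so that $\Omega=\Omega(A_0)$ has probability at most $\frac12$.

Let $A\in\Omega^e$, and let $\Gamma$ be the union of the components of $\partial(A\triangle A_0)$ which meet $\partial F$. By Lemma 6, $\Gamma=\partial B$ with $B\subset F$. Since $\partial A_0\subset\partial F$, we have $\Gamma\setminus\partial F\subset\partial A$. Also $\partial(A\triangle B\triangle A_0)$ misses $\partial F$, so $A\triangle B\in\Omega$.

Reversing one sign changes at most $\Delta$ cells. So, for large $L$,

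$$\alpha N/2\le|\Gamma\cap\partial F|\le\alpha N .$$

Lemma 7 now gives $|\Gamma|\ge3|\Gamma\cap\partial F|\ge\alpha N$. Hence $\|\Gamma\|\le2|\Gamma|/\alpha$, and

$$|\Gamma\setminus\partial F|-|\Gamma\cap\partial F|\ge\tfrac13|\Gamma|\ge\tfrac\alpha6\|\Gamma\|=3\eta\|\Gamma\| .$$

No cell of the face is anchored in $\Lambda_L$. We may therefore apply Lemma 10 with $\mathcal M=\emptyset$, $\mathcal A=\Omega^e$ and $\mathcal A'=\Omega$. The theorem follows from (10) and (2). □

By (3), the slow initial law in Theorem 11 has density at most $e^{Cn}$ relative to $\gamma^{\Lambda_L}$. When $\sigma^2=\ell^2/n$, Theorem 5 therefore applies to the same run of the algorithm. Its spatial averages are accurate after $O(n)$ steps, while its law stays far from $\pi$.

We turn to the stationary chain.

**Theorem 12.** *Let $d\ge3$ and $p>0$. Take Example 2 with parameters satisfying (7), and with $\lambda$ sufficiently small in terms of $d$ and $p$. Its Gibbs distribution $\xi$ is unique and has the properties in Proposition 1. Let $W$ be $\Lambda_L$ or $\Lambda_L^*$, and let $n=|W|$. For $\xi$-almost every $z$ there are events $\Omega_L$ with $\pi_W(z,\Omega_L)\uparrow\frac12$ in the sense that $\pi_W(z,\Omega_L)\le\frac12$ and $\pi_W(z,\Omega_L)\to\frac12$, such that for all large $L$,*

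$$\sup_{\sigma>0}\mathrm{esc}_\sigma(\Omega_L)\le\begin{cases}n^{-p}&\text{if }W=\Lambda_L,\\ \exp(-n^{1-2/d})&\text{if }W=\Lambda^*_L.\end{cases}$$

*Proof.* We first find a cube $Q\subset F$ such that all of $\partial Q$ is mute and no set attached to $Q$ is spoilt.

If $W=\Lambda^*_L$, take $Q=F$, so that $N=2D(2L+1)^{d-2}\ge n^{1-2/d}$ for large $L$. Let $\mathcal M$ be the set of cells anchored in the rim. Then $\partial Q\subset\mathcal M$ and $|\mathcal M|\le DN$. Lemma 9 and the Borel–Cantelli lemma exclude spoilt sets for large $L$.

If $W=\Lambda_L$, let $r$ be the largest integer for which $N=2Dr^{D-1}$ satisfies $\kappa^N\ge L^{-1/2}$. For large $L$ we have $N\ge c_4\log n$, where $c_4>0$ depends only on $d$. Since $D\ge2$, we can place $L$ cubes of side $r$ in $F$ at mutual distances at least $\sqrt L$.

Call one of these cubes *good* if all symbols on its boundary vanish and no attached set of size at most $L^{1/3}$ is spoilt. By Lemma 9, each cube is good with probability at least $\frac12L^{-1/2}$. By Proposition 1(b), these events are independent for large $L$. So the probability that no cube is good is at most $\exp(-\sqrt L/2)$. The probability that one of the cubes has a larger spoilt set is at most $L\,2^{-L^{1/3}}$. Both bounds are summable, so almost surely a suitable $Q$ exists for all large $L$. In this case put $\mathcal M=\partial Q$.

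In either case, define

$$\mathcal A=\{A\subset F:\ N/4\le|\partial A\cap\partial Q|\le3N/4\}.$$

For $A\in\mathcal A$, let $\Gamma=\partial B$ be the union of the components of $\partial A$ which meet $\partial Q$, with $B\subset F$ given by Lemma 6. By Lemma 8, at least $N/(8D)$ lines meeting $Q$ contain an edge of $\Gamma\setminus\partial Q$.

When $W=\Lambda_L$, none of these edges lies in $\mathcal M$. When $W=\Lambda^*_L$, such an edge has both ends in $F$. It then lies in $\mathcal M$ only if its line is contained in a hyperplane $\{y_j=L\}$, and there are $o(N)$ such lines. So for large $L$ we have $|\Gamma\setminus\mathcal M|\ge N/(9D)$ in both cases, and

$$\|\Gamma\|\le|\Gamma\setminus\mathcal M|+(D+1)N\le15D^2\,|\Gamma\setminus\mathcal M|.$$

Since $\partial Q\subset\mathcal M$, this is (9). Lemma 10, with $\mathcal A'$ the family of all subsets of $F$, gives $\nu(\mathcal A)\le\lambda^{\eta N/2}$.

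Now let $\Omega_L=\{A:|\partial A\cap\partial Q|<N/2\}$. Because $\partial Q$ is mute, the map $A\mapsto A\triangle Q$ preserves $\nu$. It exchanges $\Omega_L$ with the family where $|\partial A\cap\partial Q|>N/2$. Therefore

$$\tfrac12\big(1-\nu(\mathcal A)\big)\le\nu(\Omega_L)\le\tfrac12.$$

For large $L$ we also have $\Omega_L^e\subset\mathcal A$, so (10) applies. On $\Lambda^*_L$ it gives the stated bound directly. On $\Lambda_L$ it gives $4n^{-c_4\eta\log(1/\lambda)/4}$. Since $c_4$ and $\eta$ do not depend on $\lambda$, this is at most $n^{-p}$ if $\lambda$ is small enough. □

We close with some remarks on the scope of these results. The single site Gibbs sampler can leave $\Omega$ only from $\Omega^e$, so Theorems 11 and 12 hold for it too.

Neither theorem conflicts with the weak convergence theorem of Breyer and Roberts. The slow variables lie on a face which recedes to infinity, so the limiting diffusion does not see them. What fails is the inference from that limit to the convergence time of the $n$-dimensional chain.

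We have not proved slow convergence for every boundary condition, nor a superpolynomial bound for a single model on three-dimensional cubes. Our construction gives nothing in the plane.

## References

[1] Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2024) Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**, 4022–4071.

[2] Andrieu, C. and Power, S. (2026) A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

[3] Baxendale, P.H. (2005) Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15**, 700–738.

[4] Breyer, L.A. and Roberts, G.O. (2000) From Metropolis to diffusions: Gibbs states and optimal scaling. *Stochastic Process. Appl.* **90**, 181–206.

[5] Cesi, F., Maes, C. and Martinelli, F. (1997) Relaxation of disordered magnets in the Griffiths' regime. *Comm. Math. Phys.* **188**, 135–173.

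[6] Efron, B. and Stein, C. (1981) The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

[7] Georgii, H.-O. (1988) *Gibbs Measures and Phase Transitions.* de Gruyter.

[8] Goel, S., Montenegro, R. and Tetali, P. (2006) Mixing time bounds via the spectral profile. *Electron. J. Probab.* **11**, 1–26.

[9] Gross, L. (1975) Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061–1083.

[10] Holley, R. and Stroock, D. (1987) Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.* **46**, 1159–1194.

[11] Jourdain, B., Lelièvre, T. and Miasojedow, B. (2015) Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Ann. Appl. Probab.* **25**, 2263–2300.

[12] Lipowski, A., Johnston, D. and Espriu, D. (2000) Slow dynamics of Ising models with energy barriers. *Phys. Rev. E* **62**, 3404–3410.

[13] Loomis, L.H. and Whitney, H. (1949) An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* **55**, 961–962.

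[14] Martinelli, F. (1999) Lectures on Glauber dynamics for discrete spin models. Lecture Notes in Mathematics 1717, 93–191. Springer.

[15] Martinelli, F., Olivieri, E. and Schonmann, R.H. (1994) For 2-D lattice spin systems weak mixing implies strong mixing. *Comm. Math. Phys.* **165**, 33–47.

[16] Ning, N. (2022) Convergence of Dirichlet forms for MCMC optimal scaling with dependent target distributions on large graphs. arXiv:2210.17042.

[17] Nishimori, H. (1981) Internal energy, specific heat and correlation function of the bond-random Ising model. *Progr. Theoret. Phys.* **66**, 1169–1181.

[18] Raussendorf, R., Bravyi, S. and Harrington, J. (2005) Long-range quantum entanglement in noisy cluster states. *Phys. Rev. A* **71**, 062313.

[19] Roberts, G.O., Gelman, A. and Gilks, W.R. (1997) Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7**, 110–120.

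[20] Shlosman, S.B. (1986) Uniqueness and half-space nonuniqueness of Gibbs states in Czech models. *Theoret. and Math. Phys.* **66**, 284–293.

[21] Shore, J.D., Holzer, M. and Sethna, J.P. (1992) Logarithmically slow domain growth in nonrandomly frustrated systems: Ising models with competing interactions. *Phys. Rev. B* **46**, 11376–11404.

[22] Stahl, C., Placke, B., Khemani, V. and Li, Y. (2026) Slow mixing and emergent one-form symmetries in three-dimensional $\mathbb Z_2$ gauge theory. arXiv:2601.06010.

[23] Yang, J., Roberts, G.O. and Rosenthal, J.S. (2020) Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* **130**, 6094–6132.

[24] Yin, C. and Khemani, V. (2026) Fast mixing and thermal phases from strong decay of correlations. arXiv:2611.17433.
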